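# State Replay for Competitive KKT-Perturbation-Aware Communication in Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online convex optimization with nonseparable coupling, a stale message can be scored by the perturbation it causes in the KKT operator. We ask how well an online trigger based on such scores can compete with the best transmission schedule in hindsight. Because the operator changes over time, choosing when to transmit is not enough. On a two-agent instance of a cached primal–dual method, every trigger that sends the current state needs $\Omega(T^{3/4})$ messages for $O(\sqrt T)$ regret, although one message suffices in hindsight. We propose a mechanism that also transmits randomly chosen *past* states. With a price on each message, its expected cost is at most that of the best schedule whose perturbation is multiplied by a constant arbitrarily close to $3$ and whose messages are multiplied by $O(\log T)$. The guarantee is dimension-free, covers nonlinear operators, and holds in closed loop, where messages affect future states. Both factors are optimal for general scores, and the constant drops from $3$ to $1$ without feedback. The resulting algorithm has $O(\sqrt T)$ regret and cumulative constraint violation, and needs only $O(\log T)$ expected messages on the instance above.

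## I. Introduction

In distributed online convex optimization with nonseparable costs and constraints, each agent controls one block of a joint action, and its partial gradient depends on the other blocks. Agents therefore keep estimates of one another's states. Exchanging these estimates in every round gives no-regret learning [1], [2], but uses many messages.

Pan, Li, Guo, and Chen [3] proposed to decide on each transmission by its effect on the KKT operator. A channel is scored by the difference between the operator's values at the current and cached states, and a higher score makes a refresh more likely. They relate this rule to a knapsack problem that allocates messages within one round. We study the allocation over the whole horizon: *can an online mechanism compete with a scheduler that knows all the states and operators in advance?*

A time-varying operator need not favor recent states. Its level set through the current state may pivot around a point that the sender visited long ago. That old point then remains an exact substitute for the current state, while each newly transmitted state soon becomes inaccurate. A clairvoyant scheduler sends the old point as it passes. An online sender recognizes it only later, and must be allowed to send it then.

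It is natural to treat past states as experts and hold a randomly drawn one. The difficulty is feedback: the transmitted state changes the other agents' updates, and hence the sender's future states. Guarantees for rarely switching experts fail when losses can react freely to the expert being held. We use the fact that feedback cannot alter the operator distances *between past states*. These distances, together with the triangle inequality, limit its effect to a constant factor.

We obtain the following results.

- *Replay mechanism:* We give a trigger with no activation floor that transmits current or past states. We also give a score that each sender can determine from its own block of the operator and that bounds the error at its receivers (Prop. III.1).
- *Closed-loop competitiveness:* When the $q$th power of the score is charged, replay loses a factor arbitrarily close to $3^q$ on perturbation and $O(\log T)$ on messages (Thm. IV.4). Neither factor can be improved, and randomization is necessary (Thm. V.2).
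- *Regret guarantees:* Regret and cumulative constraint violation (CCV) are $O(\sqrt T)$ on every sample path. Up to an additive constant, each agent sends in expectation $O(\log T)$ times the fewest messages that keep its perturbation below $\sqrt T/\ln T$ in hindsight (Thm. IV.5).
- *Separation:* On one instance of the same primal–dual method, replay reduces the messages needed for $O(\sqrt T)$ regret from $\Omega(T^{3/4})$ to $O(\log T)$ (Thm. V.1).

**Related works.** Yi and Zhang [4] introduced competitive online tracking for a fixed distance and a hard error tolerance. They showed the value of sending points other than the current one, with ratios that grow with the dimension. Bienkowski and Schmid [5] treated scalar signals with a fixed penalty function. Usami [6] showed that, under a hard metric-radius constraint, policies restricted to the current observation are not competitive in the number of refreshes. Shisher and Sun [7] showed that sending older buffered samples can help with stationary sources. In contrast to these works, our scores change arbitrarily over time, and our separation holds for the regret of the optimization method.

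Our weights are of the fixed-share type [8], with a growing set of experts [9]. Logarithmic competitiveness for uniform task systems is due to [10], and its connection with exponential weights to [11]; see [12], [13] for later results with switching costs. These randomized guarantees concern losses fixed in advance. When requests are fully adaptive and the benchmark is chosen in hindsight, randomization does not help [14]. Our setting lies between these cases. The count that produces the factor $3$ resembles the analysis of random dictatorship in metric voting [15]. We know of no earlier competitive guarantee for operator-based triggers in closed loop.

## II. Problem formulation

Agent $i\in\{1,\dots,N\}$ chooses $a_{i,t}\in\mathcal A_i$ in rounds $t=1,\dots,T$, where $T\ge3$. The joint action $a_t\in\mathcal A=\prod_i\mathcal A_i$ incurs a cost $f_t(a_t)$ and a constraint value $g_t(a_t)\in\mathbb R^m$. As in [3], performance is measured by
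$$
\operatorname{Reg}(T)=\sum_{t=1}^T\big[f_t(a_t)-f_t(a^\star)\big],\qquad
\operatorname{CCV}(T)=\Big\|\Big[\sum_{t=1}^Tg_t(a_t)\Big]_+\Big\|_\infty ,
$$
where $a^\star$ minimizes $\sum_tf_t$ over $\mathcal A$ subject to $g_t(a)\preceq0$ for all $t$.

**Assumption II.1.** (i) Each $\mathcal A_i$ is compact and convex with nonempty interior, and $\mathcal A$ has diameter $D_{\mathcal A}$. The sequence $(f_t,g_t)$ is fixed in advance. The costs and constraint components are convex and continuously differentiable, $\|\nabla f_t\|\le G_f$, and $g_t,\nabla g_t$ are uniformly bounded.

(ii) There are $\bar a\in\mathcal A$ and $\varepsilon_{\rm S}>0$ with $g_t(\bar a)\preceq-\varepsilon_{\rm S}\mathbf 1$ for all $t$. Multipliers lie in $\Lambda=[0,\Lambda_{\max}]^m$, where
$$
\Lambda_{\max}^2\ge H:=D_{\mathcal A}^2+(F/\varepsilon_{\rm S})^2+2F,\qquad F:=G_fD_{\mathcal A}.
$$

The KKT operator is $\mathcal B_t(a,\lambda)=\big(\nabla f_t(a)+\nabla g_t(a)^\top\lambda,\,-g_t(a)\big)$.

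*Channels.* A channel consists of a state set $\mathcal X$, an exponent $q\ge1$, and pseudometrics $\rho_1,\dots,\rho_T$ on $\mathcal X$, called scores. The cache starts at a commonly known point $s_0=x_0$. In round $t$, the sender learns its state $x_t$ and the score $\rho_t$, and then chooses the cache $s_t\in\mathcal X$. Its perturbation and message count are
$$
\mathcal E=\sum_{t=1}^T\rho_t(x_t,s_t)^q,\qquad M=|\{t:s_t\ne s_{t-1}\}|.
$$
A trigger is *fresh* if $s_t\in\{s_{t-1},x_t\}$ in every round. The rule of [3], its knapsack benchmark, periodic activation, and state-variation triggers are all fresh.

A *schedule* $S\subseteq\{1,\dots,T\}$ sends the current state at the times in $S$. Its perturbation is
$$
\mathcal E_S=\sum_{t=1}^T\rho_t(x_t,x_{j_S(t)})^q,\qquad j_S(t)=\max\{j\in S\cup\{0\}:j\le t\}.
$$
Schedules are evaluated on the realized state sequence and may be chosen after seeing all of it.

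**Assumption II.2 (Closed loop).** The scores are fixed in advance, though unknown to the sender. The state $x_t$ may depend arbitrarily on the random choices of all agents before round $t$.

For affine constraints, each of the two scores in [3] has the form $\|B_t(x)-B_t(s)\|$ for maps $B_t$ fixed in advance, so Assumption II.2 holds. For general constraints, it holds when the belief and multiplier are treated as one state. The knapsack objective in [3] corresponds to $q=2$. Summing it over time and charging a price $\gamma$ per message gives a cost $\mathcal E+\gamma M$ for each channel.

## III. Perturbation-Aware Replay

The replay mechanism applies to any channel. To connect it with regret, we use a primal–dual method that reads the caches directly.

Agent $N$ holds the multiplier, so $x_N=(a_N,\lambda)$ and $x_i=a_i$ for $i<N$. Write $\mathcal X_i$ for agent $i$'s state set, $X_t=(a_t,\lambda_t)$ for the joint state, and $\mathcal B_{i,t}$ for agent $i$'s block of the operator. The initial state is commonly known, with $\lambda_1=0$ and $x_{i,0}=x_{i,1}$.

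In round $t$, the agents play $a_t$. Each agent then observes the function $\mathcal B_{i,t}$, decides what to broadcast, and updates
$$
x_{i,t+1}=\Pi_{\mathcal X_i}\big[x_{i,t}-\alpha\,\mathcal B_{i,t}(x_{i,t},s_{-i,t})\big],\qquad \alpha=T^{-1/2}. \tag{1}
$$
Unlike [3], we assume that a broadcast reaches every agent before this update, directly or through relays. Let $e_t$ be the error vector with blocks $\mathcal B_{i,t}(x_{i,t},s_{-i,t})-\mathcal B_{i,t}(X_t)$. Agent $i$ uses $q=1$ and the score
$$
\rho_{i,t}(v,v')=\sum_{l\ne i}\ \sup_{y\in\mathcal X_{-i}}\big\|\mathcal B_{l,t}(v,y)-\mathcal B_{l,t}(v',y)\big\|, \tag{2}
$$
where $v,v'$ occupy block $i$. Although (2) involves the receivers' operators, the sender has enough information to evaluate it.

**Proposition III.1 (Local evaluation).** *The function $\rho_{i,t}$ is a pseudometric determined by $\mathcal B_{i,t}$ alone, and $\|e_t\|\le\sum_i\rho_{i,t}(x_{i,t},s_{i,t})$.*

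*Proof.* Sums and bounded suprema of pseudometrics are pseudometrics. Up to the sign of its multiplier block, $\mathcal B_t$ is the gradient of $\mathcal L_t=f_t+\lambda^\top g_t$. Integrating along the segment from $v'$ to $v$, agent $i$ recovers the function $y\mapsto\mathcal L_t(v,y)-\mathcal L_t(v',y)$. Up to the same sign, the blocks of its gradient are the differences in (2). For the error bound, replace cached blocks by true blocks one at a time in each receiver's operator, and sum over receivers. ∎

*Replay triggering.* We now drop the agent index. Fix $0<\epsilon\le3^{-q}/2$ and scales $\mu_1\ge\mu_2\ge\dots>0$. Time is divided into stages. The sender keeps a weight $w_{j,t}$ for each state $x_j$, $j\le t$, with total $W_t$ and initial value $w_{0,0}=1$.

When stage $k$ starts, in round $t_0$, the sender sets $\pi_j=w_{j,t_0-1}/W_{t_0-1}$ for $j<t_0$ and draws $J\sim\pi$ with new randomness. In each round $t\ge t_0$ of the stage, it proceeds as follows.

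1. Update the weights:
$$
w_{j,t}=w_{j,t-1}\,e^{-\rho_t(x_t,x_j)^q/\mu_k}\quad(j<t),\qquad w_{t,t}=W_{t-1}/T. \tag{3}
$$
2. Compute the fractions of weight lost during the stage:
$$
b_j(t)=1-\frac{w_{j,t}}{w_{j,t_0-1}}\quad(j<t_0),\qquad \bar b(t)=\sum_{j<t_0}\pi_jb_j(t).
$$
3. If $\bar b(t)<\epsilon^2$ and $b_J(t)<\epsilon$, set $s_t=x_J$. Otherwise set $s_t=x_t$ and end the stage.

A stage is *complete* if it ends with $\bar b(t)\ge\epsilon^2$. It is *aborted* if it ends only because $b_J(t)\ge\epsilon$. The last stage may instead be cut off by the horizon. Each stage uses at most two messages.

*Connection to hindsight scheduling.* With a constant scale $\mu$, recursion (3) gives $W_T=\sum_ST^{-|S|}e^{-\mathcal E_S/\mu}$. The sender thus draws a past schedule, favoring those that have been sparse and accurate, and transmits the state that this schedule would now be holding.

## IV. Communication, Regret, and Constraint Violation Analysis

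Expectations are over the agents' draws, and $K$ denotes the number of stages started on a channel. Proofs are in the Appendix. The first lemma controls the effect of feedback within a stage.

**Lemma IV.1.** *Under Assumption II.2, the perturbation incurred in stage $k$ is at most $\epsilon\mu_k/(1-\epsilon)$. Conditionally on the history before its draw, the stage has expected perturbation at most $3^q\epsilon^2\mu_k/(1-\epsilon)$ and is aborted with probability at most $3^q\epsilon$. If the states are also fixed in advance, $3^q$ can be replaced by $1$.*

Each complete stage removes weight, whereas a good schedule keeps the total weight from becoming too small. This bounds the number of stages.

**Lemma IV.2.** *Under Assumption II.2,*
$$
(1-3^q\epsilon)\,\mathbb E[K]\le1+\epsilon^{-2}\,\mathbb E\Big[\min_S\Big\{3+|S|\ln T+\frac{\mathcal E_S}{\mu_K}\Big\}\Big].
$$

The next lemma converts accumulated operator error into optimization error. Below, $C$ denotes constants depending only on $N$, $m$, and the bounds in Assumption II.1.

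**Lemma IV.3.** *Under Assumption II.1, for every sequence of caches, update (1) satisfies*
$$
\max\{\operatorname{Reg}(T),\operatorname{CCV}(T)\}\le C\Big(\sqrt T+\sum_{t=1}^T\|e_t\|\Big).
$$

A constant scale gives our main guarantee.

**Theorem IV.4 (Closed-loop competitiveness).** *Let $\gamma>0$ and $\mu_k=\gamma/\epsilon^3$. On every channel satisfying Assumption II.2, replay achieves*
$$
\mathbb E[\mathcal E+\gamma M]\le\kappa_\epsilon\,\mathbb E\Big[\min_S\Big\{\mathcal E_S+\frac{\gamma}{\epsilon^3}\big(|S|\ln T+4\big)\Big\}\Big],
\qquad
\kappa_\epsilon=\frac{3^q/(1-\epsilon)+2\epsilon}{1-3^q\epsilon}.
$$
*In particular, $\kappa_\epsilon\to3^q$ as $\epsilon\to0$. If the states are fixed in advance, the bound holds with $3^q$ replaced by $1$.*

Summing this bound over channels compares the network with the best joint allocation over the horizon. The senders need to share only the price $\gamma$.

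Decreasing scales remove the need to choose a price. Let $\theta=\sqrt T/\ln T$, and let $M_i^\star$ be the smallest size of a schedule whose perturbation on agent $i$'s realized trajectory is at most $\theta$.

**Theorem IV.5 (Regret and CCV).** *Suppose Assumption II.1 holds and each agent runs (1) with replay, using score (2), $q=1$, $\epsilon=1/6$, and $\mu_k=144\,\theta/k$. On every sample path,*
$$
\operatorname{Reg}(T)\le C\sqrt T,\qquad \operatorname{CCV}(T)\le C\sqrt T .
$$
*The number of broadcasts by agent $i$ satisfies*
$$
\mathbb E[M_i]\le872+288\,\mathbb E[M_i^\star]\ln T .
$$

## V. Lower Bounds

We first show that restricting messages to current states can increase regret. Let $T=n^2$ with $n\ge8$, so $\alpha=1/n$. Agent 1 controls $z\in[-1,1]^2$. Agent 2 controls $y\in[-10,0]$ and holds the multiplier. All states start at zero.

Define a path $p_1,\dots,p_{T+1}$ with steps of length $\alpha$. It starts at the origin, moves vertically to $(0,1)$ and then to $(0,-1)$, and returns to the origin at time $4n+1$. From then on, $p_t=(v_t,0)$, where $v_t$ sweeps back and forth across $[0,1]$.

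For a sign $\sigma\in\{-1,1\}$, let $h_t=0$ for $t\le4n$ and $h_t=(1,\sigma v_t)$ afterwards. Set
$$
\phi_t(z)=\langle h_t,z-p_t\rangle^2,\qquad
f_t(z,y)=-\frac{\langle p_{t+1}-p_t,z\rangle}{\alpha}-y,\qquad
g_t(z,y)=\phi_t(z)+y. \tag{4}
$$
These functions are convex and uniformly smooth. Since $0\le\phi_t\le9$, the choice $y=-10$ gives the Slater condition with $\varepsilon_{\rm S}=1$. Fix $\Lambda_{\max}$ accordingly.

**Theorem V.1 (Fresh triggers).** *Run (1) on instance (4). The following statements hold whatever agent 2 broadcasts, including nothing.*

*(i) If agent 1 uses replay as in Theorem IV.5, regret and CCV are $O(\sqrt T)$ and $\mathbb E[M_1]=O(\log T)$ for both signs.*

*(ii) Suppose agent 1 uses a causal, possibly randomized, fresh trigger with $\mathbb E[M_1]\le\bar M$ for both signs, where $\bar M\ge\sqrt T$. Then, for at least one sign,*
$$
\mathbb E[\mathcal E_1]\ge\frac{T^2}{9600\bar M^2}-1,\qquad
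\mathbb E[\operatorname{Reg}(T)]\ge\frac{T^2}{9600\bar M^2}-C\sqrt T.
$$
*Hence $O(\sqrt T)$ regret requires $\bar M=\Omega(T^{3/4})$.*

Periodic transmission already gives $\mathcal E_1=O(T^2/\bar M^2)$, so fresh triggers cannot improve on its leading order. The quantity $\mathcal E_1$ is also the $q=2$ perturbation for the linear score $|\langle h_t,x-s\rangle|$. Its lower bound therefore applies to the squared-score objective of [3] as well.

The next theorem concerns the general channel model and allows a mechanism to send arbitrary points of $\mathcal X$.

**Theorem V.2 (Optimality).** *Fix $q\ge1$ and $\gamma>0$, and let $T$ be sufficiently large.*

*(i) Let $c=\gamma/(2\cdot3^q)$. There is a closed-loop channel on which every mechanism has $\mathcal E+\gamma M\ge(1-o(1))\,3^qcT$, while some schedule with one message has $\mathcal E_S\le(1+o(1))\,cT$.*

*(ii) For every mechanism and every positive integer $R\le\sqrt T/2$, there is a channel with fixed states on which $\mathbb E[\mathcal E+\gamma M]\ge\frac12\gamma R\lfloor\frac12\log_2T\rfloor$, while some schedule with $R$ messages has $\mathcal E_S=0$.*

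*(iii) For every deterministic mechanism, there is a channel with fixed states on which $\mathcal E+\gamma M\ge\gamma(\lfloor T/2\rfloor-1)$, while some schedule with one message has $\mathcal E_S=0$.*

By (i), the constant $3^q$ in Theorem IV.4 cannot be lowered, even if $\ln T$ is replaced by any $o(T)$ factor. By (ii), the logarithm is necessary for any constant multiplying $\mathcal E_S$. Parts (ii) and (iii) adapt standard constructions for experts and uniform task systems [10].

## VI. Conclusion

When staleness is measured through a time-varying KKT operator, an online sender must choose what to transmit as well as when. Random replay of past states competes with the best schedule in hindsight, with optimal factors on perturbation and on messages. It retains $O(\sqrt T)$ regret and CCV, and can need exponentially fewer messages than any fresh trigger.

Three questions remain. First, replay stores the whole trajectory and evaluates $t$ scores in round $t$, and score (2) involves a supremum that may be expensive for nonlinear operators. Structured problems may allow cheaper implementations. Second, our regret guarantee assumes delivery within the round and does not cover multi-hop latency. Third, $3^q$ is optimal over all pseudometrics, but we have not determined the best constant for Euclidean scores.

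## Appendix

### A. Proof of Lemma IV.1

Condition on the history before the draw. The indices $j,j'$ range over $0,\dots,t_0-1$. For sequences $y,y'$ in $\mathcal X$ and $t_0-1\le u\le T$, define
$$
\delta_u(y,y')=\Big(1-\exp\Big(-\frac1{\mu_k}\sum_{t=t_0}^u\rho_t(y_t,y'_t)^q\Big)\Big)^{1/q}.
$$
The function $\psi(r)=(1-e^{-r^q})^{1/q}$ is nondecreasing, vanishes at zero, and has nonincreasing ratio $\psi(r)/r$. It is therefore subadditive. By Minkowski's inequality, $\delta_u$ is $\psi$ applied to a pseudometric, so $\delta_u$ is a pseudometric. It is also nondecreasing in $u$.

Let $x$ be the realized state sequence, and let $\mathbf x_j$ be the constant sequence with value $x_j$. In every round $u$ of the stage, $b_j(u)=\delta_u(x,\mathbf x_j)^q$. Put
$$
\zeta_j(u)=\sum_{j'}\pi_{j'}\,\delta_u(\mathbf x_j,\mathbf x_{j'})^q,\qquad Z(u)=\sum_j\pi_j\zeta_j(u).
$$
These quantities involve only $\pi$, the states preceding the stage, and the fixed scores. **They do not depend on $J$**, however the later states react to it.

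Let $u^\star$ be the largest $u\le T$ with $Z(u)\le2^q\epsilon^2$. It exists because $Z(t_0-1)=0$, and it too does not depend on $J$. Define
$$
Y=3^{q-1}\epsilon^2+(3/2)^{q-1}\zeta_J(u^\star).
$$
Since $J\sim\pi$,
$$
\mathbb E[Y]=3^{q-1}\epsilon^2+(3/2)^{q-1}Z(u^\star)\le3^q\epsilon^2. \tag{5}
$$

We claim that, in every round $u$ of the stage,
$$
\bar b(u)<\epsilon^2\quad\Longrightarrow\quad b_J(u)\le Y. \tag{6}
$$
The triangle inequality through $x$ gives
$$
\delta_u(\mathbf x_j,\mathbf x_{j'})^q\le2^{q-1}\big(b_j(u)+b_{j'}(u)\big).
$$
Averaging over $j$ and $j'$ yields $Z(u)\le2^q\bar b(u)$. The premise of (6) therefore implies $u\le u^\star$.

By convexity, $(r+r')^q\le3^{q-1}r^q+(3/2)^{q-1}(r')^q$ for $r,r'\ge0$. Apply this to $\delta_u(x,\mathbf x_J)\le\delta_u(x,\mathbf x_j)+\delta_u(\mathbf x_j,\mathbf x_J)$ and average over $j$:
$$
b_J(u)\le3^{q-1}\bar b(u)+(3/2)^{q-1}\zeta_J(u)\le Y.
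$$
The last step uses $\zeta_J(u)\le\zeta_J(u^\star)$. This proves (6).

An abort implies $Y\ge\epsilon$ by (6). By (5) and Markov's inequality, its probability is at most $3^q\epsilon$.

A round in which the test in step 3 fails costs nothing. If the test passes in some round of the stage, let $u$ be the last such round. The stage's perturbation is then
$$
-\mu_k\ln(1-b_J(u))\le\frac{\mu_kb_J(u)}{1-\epsilon}\le\frac{\mu_k\min\{\epsilon,Y\}}{1-\epsilon}.
$$
This gives both perturbation bounds.

If the states are fixed in advance, the quantities $b_j(u)=\delta_u(x,\mathbf x_j)^q$, extended to all $u\le T$, do not depend on $J$. Take $u^\star$ to be the last $u\ge t_0-1$ with $\bar b(u)<\epsilon^2$, and set $Y=b_J(u^\star)$. Then (6) holds and $\mathbb E[Y]\le\epsilon^2$. The rest of the argument is unchanged. ∎

### B. Proof of Lemma IV.2

Let $K_{\rm c}$ and $K_{\rm a}$ count complete and aborted stages. Whether stage $k$ starts is determined before its draw, so Lemma IV.1 gives $\mathbb E[K_{\rm a}]\le3^q\epsilon\,\mathbb E[K]$. Since $K\le K_{\rm c}+K_{\rm a}+1$,
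$$
(1-3^q\epsilon)\,\mathbb E[K]\le1+\mathbb E[K_{\rm c}]. \tag{7}
$$

We now bound $K_{\rm c}$ on each sample path. By (3), $W_t\le(1+1/T)W_{t-1}$. Hence each weight inserted during a stage starting at $t_0$ is at most $3W_{t_0-1}/T$. If this stage has $L$ rounds and last round $\tau$, then
$$
\frac{W_\tau}{W_{t_0-1}}\le1-\bar b(\tau)+\frac{3L}{T}.
$$
Take logarithms, use $\ln(1+r)\le r$, and sum over stages. Since $W_0=1$,
$$
\ln W_T\le3-\epsilon^2K_{\rm c}.
$$

Fix any schedule $S$ and follow the weight $w_{j_S(t),t}$. At a time $t\in S$, it is at least $1/T$ times its previous value. At any other time, it is multiplied by at least $\exp(-\rho_t(x_t,x_{j_S(t)})^q/\mu_K)$, because the scales are nonincreasing. Thus
$$
\ln W_T\ge-|S|\ln T-\mathcal E_S/\mu_K.
$$
Consequently, $\epsilon^2K_{\rm c}\le3+|S|\ln T+\mathcal E_S/\mu_K$ for all $S$ simultaneously. Substituting in (7) proves the lemma. ∎

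### C. Proof of Lemma IV.3

Let $D$ be the diameter of $\mathcal A\times\Lambda$, and let $G=\sqrt N\sup_{t,X}\|\mathcal B_t(X)\|$. The stacked direction in (1) is $\mathcal B_t(X_t)+e_t$ and has norm at most $G$. Let $\widehat g_t$ be the constraint value used by agent $N$, and put
$$
o_t=[\lambda_t+\alpha\widehat g_t-\Lambda_{\max}\mathbf 1]_+,\qquad r_t=\alpha^2G^2+2\alpha D\|e_t\|.
$$
Thus $o_t$ is the amount removed by clipping at the upper boundary.

For $U=(a,0)$ with $a\in\mathcal A$, convexity gives
$$
\langle\mathcal B_t(X_t),X_t-U\rangle\ge f_t(a_t)-f_t(a)-\lambda_t^\top g_t(a).
$$
Projection is nonexpansive, and clipping a coordinate from $\Lambda_{\max}+o$ to $\Lambda_{\max}$ reduces its square by at least $2\Lambda_{\max}o$. Therefore
$$
\|X_{t+1}-U\|^2+2\Lambda_{\max}\|o_t\|_1\le\|X_t-U\|^2-2\alpha\big[f_t(a_t)-f_t(a)-\lambda_t^\top g_t(a)\big]+r_t. \tag{8}
$$
Taking $a=a^\star$ and summing gives
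$$
\operatorname{Reg}(T)\le\frac{D^2+\sum_tr_t}{2\alpha}.
$$

For CCV, we use a Slater potential as in [3], while keeping the clipping term. Let $Q_t=\|X_t-(\bar a,0)\|^2$ and $P_t=\max\{Q_t,H\}$. With $a=\bar a$, (8) gives
$$
Q_{t+1}+2\Lambda_{\max}\|o_t\|_1\le Q_t+2\alpha\big(F-\varepsilon_{\rm S}\|\lambda_t\|_1\big)+r_t.
$$
If $\|\lambda_t\|_1\ge F/\varepsilon_{\rm S}$, the right side is at most $Q_t+r_t$. Otherwise it is at most $H+r_t$. Moreover, $o_t\ne0$ implies $Q_{t+1}\ge\Lambda_{\max}^2\ge H$. In all cases,
$$
P_{t+1}+2\Lambda_{\max}\|o_t\|_1\le P_t+r_t.
$$
Since $P_1=H\le P_{T+1}$, we obtain $\sum_t\|o_t\|_1\le\sum_tr_t/(2\Lambda_{\max})$.

Finally, $\lambda_{t+1}\succeq\lambda_t+\alpha\widehat g_t-o_t$ and $\|\widehat g_t-g_t(a_t)\|\le\|e_t\|$. Hence
$$
\operatorname{CCV}(T)\le\frac{\Lambda_{\max}}\alpha+\frac{\sum_tr_t}{2\alpha\Lambda_{\max}}+\sum_t\|e_t\|.
$$
Both claims follow from $\sum_tr_t/\alpha=G^2\sqrt T+2D\sum_t\|e_t\|$. ∎

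### D. Proof of Theorem IV.4

Write $\mu=\gamma/\epsilon^3$. Summing Lemma IV.1 over the stages that start, and using $M\le2K$, gives
$$
\mathbb E[\mathcal E+\gamma M]\le\Big(\frac{3^q}{1-\epsilon}+2\epsilon\Big)\epsilon^2\mu\,\mathbb E[K].
$$
By Lemma IV.2 and $\epsilon^2\le1$,
$$
\epsilon^2\mu\,\mathbb E[K]\le\frac{1}{1-3^q\epsilon}\,\mathbb E\Big[\min_S\big\{\mathcal E_S+\mu(|S|\ln T+4)\big\}\Big].
$$
Combining the two bounds proves the first claim. For fixed states, use the last statement of Lemma IV.1 here and in (7). ∎

### E. Proof of Theorem IV.5

The scores (2) are fixed in advance, and $x_{i,t}$ is determined before round $t$. Each channel therefore satisfies Assumption II.2. The pathwise bound in Lemma IV.1 gives
$$
\mathcal E_i\le\frac15\sum_{k=1}^T\frac{144\,\theta}{k}\le\frac{144}{5}\,\theta(1+\ln T)\le58\sqrt T. \tag{9}
$$
Proposition III.1 and Lemma IV.3 now give the regret and CCV bounds.

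In Lemma IV.2, choose on each path a schedule attaining $M_i^\star$. It satisfies $\mathcal E_S/\mu_K\le K/144$, so
$$
\tfrac12\mathbb E[K]\le109+36\,\mathbb E[M_i^\star]\ln T+\tfrac14\mathbb E[K].
$$
Since $K\le T$, we may subtract the last term. The message bound follows from $M_i\le2K$. ∎

### F. Proof of Theorem V.1

Because $\nabla\phi_t(p_t)=0$, induction in (1) gives $a_{1,t}=p_t$ for every choice of caches. Agent 1's block of $e_t$ is zero. Writing $s_t$ for the cache of agent 1's state, we have
$$
\|e_t\|=\rho_{1,t}(p_t,s_t)=\phi_t(s_t).
$$
For $t>4n$ and $s=(s^{(1)},s^{(2)})$,
$$
\phi_t(s)=\big((1-\sigma s^{(2)})v_t-s^{(1)}\big)^2. \tag{10}
$$

*(i)* The point $z^\circ=(0,\sigma)$ is visited before round $4n$, and $\phi_t(z^\circ)=0$ for all $t$. Thus $M_1^\star\le1$. The per-channel estimates in Appendix E bound $\mathbb E[M_1]$ and give (9). Lemma IV.3 completes the claim.

*(ii)* Choose $\sigma$ uniformly. The first $4n$ rounds do not depend on it, so $\sigma s_{4n}^{(2)}\le0$ with probability at least $1/2$. By Markov's inequality, this event and $M_1\le4\bar M$ hold together with probability at least $1/4$. Work on their intersection.

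Every later state has second coordinate zero. Since the trigger is fresh, $1-\sigma s_t^{(2)}\ge1$ for all $t>4n$.

Divide the last $T-4n\ge T/2$ rounds into $n-4$ monotone sweeps, and start a new piece at every transmission. There are at most $n+4\bar M\le5\bar M$ pieces. Within a piece of length $L$, the expression squared in (10) is an arithmetic progression whose step has magnitude at least $\alpha$. Its sum of squares is at least its sum of squared deviations from the mean, which is at least $\alpha^2(L^3-L)/12$. By convexity of $L\mapsto L^3$,
$$
\mathcal E_1\ge\frac1{12T}\Big(\frac{(T/2)^3}{(5\bar M)^2}-T\Big)=\frac{T^2}{2400\bar M^2}-\frac1{12}.
$$
Since $\mathcal E_1\ge0$ always, the stated bound on $\mathbb E[\mathcal E_1]$ holds for at least one sign.

It remains to show that $\operatorname{Reg}(T)\ge\mathcal E_1-C\sqrt T$ on every path. The action $(z^\circ,0)$ is feasible in all rounds, so
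$$
\operatorname{Reg}(T)\ge\frac1\alpha\sum_t\langle p_{t+1}-p_t,z^\circ-p_t\rangle-\sum_ty_t.
$$
Each inner product is at least $\frac12\big(\|p_t-z^\circ\|^2-\|p_{t+1}-z^\circ\|^2\big)$. As $\|p_{T+1}-z^\circ\|^2\le2$, the first term is at least $-\sqrt T$.

On each path, agent 2 runs (1) without error for the one-agent problem with cost $-y$ and constraint $\phi_t(s_t)+y\le0$. This problem has Slater margin $1$ and a smaller value of $H$ than (4). Lemma IV.3 is deterministic, so it applies to the realized sequence and gives
$$
\sum_t\big(\phi_t(s_t)+y_t\big)\le C\sqrt T.
$$
Thus $-\sum_ty_t\ge\mathcal E_1-C\sqrt T$, as required. ∎

### G. Proof of Theorem V.2

Scores not specified below are zero.

*(i)* Let $n=\lceil\sqrt T\rceil\ge3$. The set $\mathcal X$ consists of distinct points $z_1,\dots,z_n$ and $p_{j,t}$ for $j\le n$ and $t\le T$. Set $x_0=z_1$ and $x_t=z_t$ for $t\le n$.

For $t>n$, form a graph on $\mathcal X$ as follows. Join $p_{j,t}$ to every $z_l$ with $l\ne j$ by an edge of length $1$. Join each $p_{j,u}$ with $u\ne t$ to $z_1$ by an edge of length $3$. Let $\rho_t$ be $c^{1/q}$ times the shortest-path distance. In this graph, $p_{j,t}$ is at distance $3$ from $z_j$, and at distance at least $3$ from every $p_{l,u}$ with $u\ne t$.

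These scores are fixed in advance. The feedback rule is $x_t=p_{j,t}$ if $s_{t-1}=z_j$, and $x_t=p_{1,t}$ otherwise.

A round $t>n$ without a message costs at least $3^qc$, unless the cache is some $p_{l,t}$. Each message creates at most one such exceptional round. Hence $\mathcal E\ge3^qc\,(T-n-2M)$, and
$$
\mathcal E+\gamma M\ge3^qc\,(T-n).
$$
On every path, some index $j$ satisfies $x_t=p_{j,t}$ in at most $T/n$ rounds. The schedule $\{j\}$ then has $\mathcal E_S\le cT(1+3^q/n)$.

*(ii)* Let $n=\lfloor\frac12\log_2T\rfloor$ and $\mathcal X=[-1,1]^n$. Use $R$ blocks of $2^n+n\le2\sqrt T$ rounds. In each block, the state first visits all vertices of the cube while the score is zero. Then $n$ tests follow.

In test $j$, the state has $j$th coordinate $\sigma_j$ and all other coordinates zero, where $\sigma_j$ is a new uniform sign. The score is $\gamma^{1/q}|x^{(j)}-s^{(j)}|$. With probability at least $1/2$, the existing cache satisfies $\sigma_js^{(j)}\le0$. The mechanism then pays at least $\gamma$, whether or not it transmits.

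The expected total cost is at least $\gamma Rn/2$, so the same holds for some fixed choice of signs. Transmitting the vertex $(\sigma_1,\dots,\sigma_n)$ when it is visited in each block gives zero perturbation.

*(iii)* Let $n=\lfloor T/2\rfloor$ and $\mathcal X=\{z_1,\dots,z_n\}$. Visit these points in the first $n$ rounds. In each of the next $n-1$ rounds, choose any $x_t\ne s_{t-1}$ and set
$$
\rho_t(x,x')=\gamma^{1/q}\,\big|\mathbf 1\{x=s_{t-1}\}-\mathbf 1\{x'=s_{t-1}\}\big|.
$$
Because the mechanism is deterministic, this sequence can be computed and fixed in advance. The mechanism pays at least $\gamma$ in each of these rounds. Some $z_j$ differs from all of $s_n,\dots,s_{2n-2}$, and the schedule $\{j\}$ has zero perturbation. ∎
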